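# Integral node-capacitated multiflows with lower bounds on the traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider integral multiflows, possibly containing cycles, in which the traffic through every node $v$ must lie between $l(v)$ and $c(v)$. Assuming $l(v)<c(v)$ at every non-terminal, we prove a min-max formula extending Mader's, and we find a maximum multiflow in deterministic strongly polynomial time. For arbitrary $l\le c$ the formula fails, and we give a randomized strongly polynomial time algorithm. Both algorithms count rounding down as an arithmetic operation.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with a set $A=\{a_1,\dots,a_k\}$ of terminals, $k\ge2$. In the integral node-capacitated multiflow problem (INCMP) we choose an integral flow for every pair of terminals, keep the total traffic through each node $v$ at most $c(v)$, and maximize the total size. Mader's theorem [12] gives a min-max formula for this problem, and Pap [13, 14] showed that it is solvable in strongly polynomial time.

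INCMP has two classical special cases: maximum flow ($k=2$) and $b$-matching ($V=A$). Both remain tractable when the traffic is also bounded from below, by the theories of circulations and of degree-constrained subgraphs. We ask whether this is still true of their common generalization. To our knowledge, the question has not been considered before.

The known methods do not apply directly. They discard the cycles of a flow, or prune a forest to a set of paths, and both steps lose traffic. Moreover, the Proximity Lemma of [13, 14], which handles large capacities, is derived from Mader's formula, so it only sees upper bounds.

Suppose that the lower bound $l(v)$ is smaller than $c(v)$ at every non-terminal. We show that Mader's formula then remains valid once a single new kind of node is admitted in the dual (Theorem 3.1), and that a maximum multiflow can be found in strongly polynomial time (Theorem 7.4). If $l(v)=c(v)$ is allowed at non-terminals, the formula fails. We have no min-max formula for that case, but we solve it in randomized strongly polynomial time.

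The proof has three parts.

1. Instances with small capacities are encoded by a Pfaffian. As in the matroid matching representation of Lovász [11] and Schrijver [15], non-terminals receive planes and terminals receive lines. However, the form of an edge between non-terminals has rank four, so we do not obtain a matroid matching instance.
2. The rank is maximized by repeatedly improving a numerical evaluation, a method that we take from Geelen [4]. The final evaluation yields the dual solution.
3. A new proximity lemma reduces large capacities to small ones. It combines the truncation idea of Gerards [5] and Pap [13] with a theorem of Iwata and Murota [9], and does not depend on our formula.

## 2 Definitions

The input consists of $G$, $A$ and vectors $l\le c$ in $\mathbb N^V$. Multiflows are defined as in [14]. Replace every edge by two opposite arcs. A *multiflow* $x$ consists of a nonnegative flow $x_{ij}$ from $a_i$ to $a_j$ for each $i<j$, which enters no terminal other than $a_j$ and leaves none other than $a_i$. The *traffic* $\mu_x(v)$ is the total flow entering $v$ if $v\notin A$, and the total flow entering or leaving $v$ if $v\in A$. The *size* of $x$ is the sum of the values of its flows. We call $x$ *feasible* if $l\le\mu_x\le c$. The task is to find a feasible integral multiflow of maximum size, or to decide that there is none.

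An *$A$-path* joins two distinct terminals and contains no further terminal. A *route* is an $A$-path, a cycle of $G-A$, or an edge of $G-A$, the last being traversed there and back. By flow decomposition, an integral multiflow is the same as a multiset of routes. Its traffic at $v$ is the number of routes containing $v$, and its size is the number of $A$-paths.

### 2.1 An example that cycles cannot be left out

For $l=0$, the problem is equivalent to packing $A$-paths only. With lower bounds this equivalence is lost. Take two terminals of capacity 1, and let $l=1$, $c=2$ at all other nodes. A feasible multiset of $A$-paths is then a Hamiltonian path between the terminals. So the version without cycles is NP-hard.

### 2.2 Related results

Lower bounds on the traffic of *terminals* occur in Hirai's work on half-integral edge-capacitated multiflows [6]. The path-matchings of Cunningham and Geelen [2] cover all non-terminals by paths and edges, but the paths run between two fixed sets of terminals. Costs were introduced into the half-integral node-capacitated problem by Babenko and Karzanov [1], and into Mader's disjoint paths problem by Yamaguchi [16]. These costs are nonnegative, whereas a lower bound acts like a negative cost. For $l=0$, a combinatorial algorithm for the half-integral problem is due to Hirai [7].

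### 2.3 Running time

Capacities are *small* if they are bounded by a polynomial of $|V|$. An algorithm is *strongly polynomial* if it performs $poly(|V|)$ arithmetic operations and comparisons on numbers of polynomial size. We include rounding down among these operations. In this respect our model is more permissive than that of [14], which only needs the parities of the capacities.

## 3 The min-max formula

As in [14], an *$A$-partition* is a family $\mathcal X=\{X_0;X_1,\dots,X_k\}$ of disjoint subsets of $V$ with $a_i\in X_0\cup X_i$. Put $X=X_1\cup\dots\cup X_k$. Let $\mathcal K$ be the set of components of $G-X_0-\bigcup_{i\ge1}E[X_i]$ that have at least two nodes.

A *barrier* is a pair $(\mathcal X,Y)$ with $Y\subseteq V-X_0-X$, such that for every $v\in Y$ there is an $i$ for which $X_0\cup X_i$ contains all neighbours of $v$. Its *value* is
$$val(\mathcal X,Y)=c(X_0)-l(Y)+\sum_{K\in\mathcal K}\left\lfloor\frac{c(K\cap X)+l(K\cap Y)}2\right\rfloor. \tag{1}$$

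**Theorem 3.1.** *The size of a feasible integral multiflow is at most the value of any barrier. If $l(v)<c(v)$ for all $v\in V-A$, then the following hold.*

1. *If a feasible integral multiflow exists, the maximum size of one equals the minimum value of a barrier.*
2. *If $l=c$ on $A$, a feasible integral multiflow exists if and only if every barrier has value at least $c(A)/2$.*

For $l=0$, the first assertion is the node-capacitated form of Mader's formula. The proof is given in Section 6.

### 3.1 An example that $l<c$ is needed

Take two triangles of terminals, $a_1b_1b_1'$ and $a_2b_2b_2'$, and a non-terminal $u$ adjacent to $a_1$ and $a_2$. Let $c(a_i)=2$, $c(b_i)=c(b_i')=1$, and let $l=0$ on the terminals. The maximum size is 4, 3 or 4 according as the traffic of $u$ is 0, 1 or 2.

Set $l(u)=c(u)=1$, so that the optimum is 3. The value of a barrier involves at most one of $l(u)$ and $c(u)$. Hence it is also the value of that barrier for one of the intervals $[0,1]$ and $[1,2]$ at $u$. So every barrier has value at least 4.

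## 4 Covers and Pfaffians

A *coloured graph* $H$ has *terminals*, each with a colour in $\{1,\dots,k\}$, and *inner nodes*. An inner node is *free* if it carries a loop, and *forced* otherwise. There are no other loops and no parallel edges, and a node is not counted as its own neighbour. Put $b(v)=1$ for terminals and $b(v)=2$ for inner nodes.

A *cover* is a multiset of edges with degree $b(v)$ at every node $v$, in which each path component has ends of different colours. The other components are cycles, doubled edges and loops.

### 4.1 The expanded graph

Construct $\hat G$ from $G$ by replacing each non-terminal $v$ with two non-adjacent copies $v',v''$, and putting a loop on $v''$. In $\hat G$ a loop also counts as a route; it has one node, and represents unused capacity. Feasible integral multiflows correspond to multisets of routes of $\hat G$ whose traffic is $l(v)$ at $v'$, is $c(v)-l(v)$ at $v''$, and lies in $[l(a),c(a)]$ at each terminal $a$.

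For a nonnegative integer vector $d$ on the nodes of $\hat G$, the *expanded graph* $H(d)$ has $d(u)$ copies of each node $u$. Copies of adjacent nodes are adjacent, copies of $a_i$ are terminals of colour $i$, and copies of a looped node are free.

Then $H(d)$ has a cover if and only if $d$ is the traffic of a multiset of routes. Indeed, routes can be assigned disjoint copies. Conversely, the components of a cover project to loops and walks, and these decompose into routes with the same traffic and the same number of $A$-paths.

### 4.2 The alternating form

Let $H$ be a coloured graph with $h$ nodes. Fix a prime $p>(3kh)^3$ of polynomial magnitude, and let $\mathbb F$ be the field of order $p$. Write $[\alpha,\beta]$ for the determinant of $\alpha,\beta\in\mathbb F^2$. The *colour vectors* are $q_i=(1,i)$ for $1\le i\le k$.

Let $W_v=\mathbb F^2$ for an inner node and $W_v=\mathbb Fq_i$ for a terminal of colour $i$, and put $W=\bigoplus_vW_v$. For an edge $e=uv$, and for a loop $e$ at $v$, respectively, define the alternating forms
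$$B_e(\xi,\eta)=[\xi_u,\eta_v]+[\xi_v,\eta_u],\qquad B_e(\xi,\eta)=[\xi_v,\eta_v].$$
An *evaluation* is a vector $y\in\mathbb F^{E(H)}$, and $\Omega_y=\sum_ey_eB_e$. We also regard a form $\Omega$ as the map $\eta\mapsto\Omega(\cdot,\eta)$ from $W$ to $W^*$. Pfaffians refer to the standard bases at inner nodes and to the colour vectors at terminals.

**Lemma 4.1.** *The monomials of the polynomial $\operatorname{Pf}\Omega_y$ are exactly $\prod_{e\in F}y_e$ for the covers $F$ of $H$. More precisely, let $F$ have degrees $b$, and allow arbitrary vectors at the terminals. The coefficient of $F$ is, up to sign, a product over its components. A loop or doubled edge contributes $1$, a cycle contributes $2$, and a path with end vectors $\alpha,\alpha'$ contributes $[\alpha,\alpha']$.*

*Proof.* The terms of a Pfaffian come from perfect matchings of the basis vectors. So every monomial has degrees $b$, and its coefficient factors over the components. On a component without terminals, the Pfaffian is $\pm\det(y_{uv})$ with $(y_{uv})$ symmetric, which gives the values 1 and 2.

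The coefficient of a path is bilinear in $\alpha,\alpha'$. It is invariant under $SL_2$ acting on all nodes at once, so it is a multiple of $[\alpha,\alpha']$. When $\alpha,\alpha'$ is the standard basis, exactly one matching contributes. ∎

A *coordinate* is a nonzero functional on $W$ of the form $\xi\mapsto[\xi_v,q_i]$. Let $U$ be the common kernel of some coordinates. Then $U=\bigoplus U_v$, where each $U_v$ is $0$, $\mathbb Fq_i$ or $\mathbb F^2$. The form $\Omega_y|_U$ belongs to a coloured graph $H|U$, called a *restriction* of $H$: delete the nodes with $U_v=0$, and make those with $U_v=\mathbb Fq_i$ terminals of colour $i$.

We write $r_U(y)$ for the rank of $\Omega_y|_U$, and $U-v$ for the subspace in which $U_v$ is replaced by $0$. For a subspace $M\subseteq W$, its projection to $W_v$ is denoted by $M_v$. Three standard facts will be used.

**(A)** Restrict an alternating form $\Omega$ with kernel $N$ to a hyperplane $\ker\varphi$. If $\varphi$ does not vanish on $N$, the rank is unchanged and the kernel becomes $N\cap\ker\varphi$. Otherwise $\varphi=\Omega\gamma$ for some $\gamma$, the rank drops by two, and the kernel becomes $N+\mathbb F\gamma$. In particular, deleting a node $v$ preserves the rank exactly when $N_v=W_v$.

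**(B)** If $T,T'$ are linear maps and $T'(\ker T)\not\subseteq\operatorname{im}T$, then $T+tT'$ has larger rank than $T$ for some $t$.

**(C)** Consider matrices whose entries are affine functions of the evaluation. The line through two evaluations contains a point at which each matrix has at least the larger of its two ranks.

For (B) and (C) we have to avoid the roots of one minor per matrix. We use at most $4k^2h^2$ matrices at a time, each of order at most $2h+1$. So our choice of $p$ suffices, and the point can be found by trying all values of the parameter.

An evaluation is *thin* if its support is the support of a multiset of edges with degrees $b$.

**Lemma 4.2.** *Let $f$ be a polynomial that can be evaluated in polynomial time, all of whose monomials have degrees $b$. Given $y$ with $f(y)\ne0$, we can find in polynomial time a thin $z$ with $f(z)\ne0$. If $f=\operatorname{Pf}\Omega$, then $z$ yields a cover.*

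*Proof.* For an edge $e$ of the support, write $f=f_0+y_ef_1+y_e^2f_2$, with the $f_i$ independent of $y_e$. If $f_0(y)\ne0$, set $y_e=0$. If $f_2(y)\ne0$, set all other variables at the ends of $e$ to zero. Both steps keep $f(y)\ne0$. Repeat them as long as the support shrinks.

At the end, $y_e\,\partial f/\partial y_e=f(y)$ for every non-isolated edge of the support. Euler's identity for the variables at a node $v$ now shows that $v$ has degree $b(v)$ in the support, unless $v$ lies on an isolated edge. The two ends of an isolated edge have the same value of $b$. Hence $y$ is thin.

All monomials with degrees $b$ within a thin support have the same path components. This gives the last assertion. ∎

### 4.3 The exchange lemma

The next lemma explains why the dual can be described in terms of colours.

**Lemma 4.3.** *Let $e=vw$ join two inner nodes, and let $M=\ker\Omega_y$. Suppose that $M_v=\mathbb F\beta$, where $\beta\neq0$ is not parallel to a colour vector, and that some $\eta\in M$ has $\eta_v=0\ne\eta_w$. Then we can find in polynomial time an evaluation $y'$ with*
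$$r_W(y')>r_W(y)\quad\text{or}\quad r_{W-v}(y')\ge r_W(y).$$

*Proof.* If $B_e$ does not vanish on $M\times M$, apply (B). Otherwise every $\eta\in M$ with $\eta_v=0$ has $\eta_w\in\mathbb F\beta$. So $M_0=\{\eta\in M:\eta_v=\eta_w=0\}$ has codimension two in $M$. Restrict $H$ by coordinates that form a basis of $M_0^*$. None of them is at $v$ or $w$, and by (A) the rank is preserved. Thus we may assume that $\dim M=2$.

For an evaluation $z$, let $P_z(\alpha,\alpha')$ be the Pfaffian obtained by turning $v$ and $w$ into terminals carrying the vectors $\alpha$ and $\alpha'$. Up to a fixed sign, this bilinear form is the derivative of the Pfaffian at $\Omega_z$ in the direction $[\cdot_v,\alpha]\wedge[\cdot_w,\alpha']$. This has two consequences.

- We have $\partial\operatorname{Pf}\Omega_z/\partial z_e=\pm\big(P_z(\epsilon_1,\epsilon_2)-P_z(\epsilon_2,\epsilon_1)\big)$, where $\epsilon_1,\epsilon_2$ is the standard basis.
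- If $\ker\Omega_z$ has a basis $\zeta,\eta$, then $P_z(\alpha,\alpha')$ is a nonzero multiple of $[\zeta_v,\alpha][\eta_w,\alpha']-[\eta_v,\alpha][\zeta_w,\alpha']$. If the corank exceeds two, then $P_z=0$.

Call $z$ *good* if $P_z$ is non-symmetric or nonsingular. In the first case, some value of $z_e$ makes $\Omega_z$ nonsingular. In the second, either $\Omega_z$ is nonsingular, or its kernel is two-dimensional and projects onto $W_v$. So a good evaluation gives the required $y'$. We may therefore assume that no evaluation met below is good.

At $y$, the form $P_y$ is a nonzero multiple of $[\beta,\alpha][\beta,\alpha']$. Hence $P_y(q_i,q_i)\ne0$ for all $i$.

From now on, thinness refers to $b(v)=b(w)=1$. On a thin support, Lemma 4.1 shows that $P$ is a scalar function times a fixed form. This form is $[\alpha,\alpha']$ if a path joins $v$ to $w$. It is $[\alpha,q_i][\alpha',q_j]$ if the paths from $v$ and $w$ end in colours $i$ and $j$. So if the scalar is nonzero and the evaluation is not good, then $i=j$, and we call $i$ the colour of the support.

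Apply Lemma 4.2 to $P(q_1,q_1)$ and $y$. We obtain a thin $z^0$ with $P_{z^0}\ne0$, of colour $i$, say. Fix $j\ne i$, and put
$$f_0=P(q_j,q_j),\qquad f_1=P(q_i,q_j),\qquad f_2=P(q_i,q_i).$$
At an evaluation that is not good, $f_0f_2=f_1^2$.

Let $z(t)$ arise from $z$ by multiplying the variables outside the support of $z^0$ by $t$. Let $f^{(r)}(z)$ be the coefficient of $t^r$ in $f(z(t))$; it can be computed by interpolation. Then $f_0^{(0)}(z^0)\ne0$, while $f_1^{(0)}$ and $f_2^{(0)}$ vanish identically.

We maintain an integer $r\ge1$ and an evaluation $z^1$ with $f_2^{(r)}(z^1)\ne0$, starting from $z^1=y$. Choose $z$ on the line through $z^0$ and $z^1$ with $f_0^{(0)}(z)\ne0$ and $f_2^{(r)}(z)\ne0$, and test $z(t)$ for all $t\in\mathbb F$. If none is good, then $f_0f_2=f_1^2$ holds identically in $t$. Comparing the orders at $t=0$ gives $f_1^{(r')}(z)\ne0$ for some $r'$ with $1\le r'\le r/2$.

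Apply Lemma 4.2 to $f_1^{(r')}$, obtaining $z'$, and test all $z'(t)$. If none is good, the support of $z'$ has a colour. This colour differs from $i$, because $f_1^{(r')}(z')\ne0$. Hence $f_2^{(r')}(z')\ne0$ as well, and we replace $(r,z^1)$ by $(r',z')$. Since $r$ cannot decrease forever, a good evaluation is found. ∎

## 5 A polynomial time algorithm for small capacities

Let $H'=H|U$ be a restriction. Suppose that $v$ is a forced inner node of $H'$ whose neighbours in $H'$ are all terminals, with colours in $\{i,j\}$, $i\ne j$. To *split* $v$ is to replace it by two terminals of colours $i$ and $j$, its *halves*, with the same neighbours as $v$. This amounts to writing $W_v=\mathbb Fq_i\oplus\mathbb Fq_j$.

A *pattern* consists of a restriction and a set of nodes to be split in it. Let $H''$ be the resulting graph, after removing the edges between terminals of the same colour; the forms of these edges are zero. The *deficiency* of the pattern is
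$$odd(H'')-\operatorname{codim}U,$$
where $odd$ counts the components of odd dimension. The form $\Omega_y|_U$ is block diagonal with respect to the components. So by (A), the corank of $\Omega_y$ is at least the deficiency, even if $y$ consists of indeterminates.

A *twin* of a forced node $v$ is a free node $v^\circ$ with the same neighbours as $v$.

**Theorem 5.1.** *Suppose that every forced node of $H$ has a twin. Then we can find in polynomial time an evaluation $y$ and a pattern whose deficiency equals the corank of $\Omega_y$.*

*Proof.* We maintain an evaluation $y$, initially zero, and write $\Omega=\Omega_y$. Define the following spaces.

- $N$ is the kernel of $\Omega$.
- $D$ is the common kernel of the coordinates that vanish on $N$.
- $\Lambda$ is the span of the coordinates that belong to $\Omega(D)$.
- $U=\Lambda^\perp$ and $M=\Omega^{-1}(\Lambda)$.

A coordinate in $\Omega(D)$ vanishes on $N$, and therefore on $D$. It follows that
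$$N\subseteq M\subseteq D\subseteq U,\qquad M=\ker(\Omega|_U),\qquad\dim M=\dim N+\operatorname{codim}U. \tag{2}$$
Also, every functional in $\Omega(D)$ vanishes on $M$.

The *profile* of $y$ is the list of the ranks $r_{S^\perp}(y)$ over all sets $S$ of at most two coordinates. By (A), the profile determines $\dim N$ and which coordinates vanish on $N$. For two such coordinates $\varphi,\psi$, it also determines whether $\psi$ vanishes on $\Omega^{-1}(\varphi)$. Hence it determines $D$, $\Lambda$, $U$ and $r_U$.

An *improvement* either increases the profile, or preserves it and increases the list $(r_{U-v})_{v\in V(H)}$. Here to increase a list means that no entry decreases and some entry grows. Only polynomially many improvements can take place. By (C), we can improve $y$ once we know an evaluation $y'$ with one of these two properties:

- $r_{U-v}(y')>r_{U-v}(y)$ for some node $v$;
- some matrix, affine in the evaluation, has larger rank at $y'$ than at every evaluation with the profile of $y$.

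**Claim 5.2.** *Either we can improve $y$, or $B_e(M)\subseteq\Omega(D)$ for every edge $e$.*

Let $\eta\in M$ and $\lambda=\Omega\eta$. Consider the map $T_z(\xi,t)=\Omega_z\xi-t\lambda$ on $D\oplus\mathbb F$. At every $z$ with the profile of $y$, its rank is $\dim D-\dim N$. We have $(\eta,1)\in\ker T_y$ and $\operatorname{im}T_y=\Omega(D)$. So if $B_e\eta\notin\Omega(D)$, then by (B) a change of $y_e$ raises the rank of $T$. This proves the claim.

Assume from now on that the inclusion of Claim 5.2 holds. Then every $B_e$ vanishes on $M\times M$. Put $H'=H|U$. For a node $v$, let $L_v\subseteq M^*$ be the space of functionals that depend only on $\eta_v$. Thus $\dim L_v=\dim M_v$.

**Claim 5.3.** *Either we can improve $y$, or $L_w\subseteq L_v$ whenever $v$ is an inner node of $H'$ and $w$ is a neighbour of $v$ in $H$.*

Suppose that some $\eta\in M$ has $\eta_v=0$ and $\eta_w=\beta\ne0$. Then $\varphi=[\cdot_v,\beta]=B_{vw}\eta$ lies in $\Omega(D)$. As $U_v=\mathbb F^2$, the vector $\beta$ is not parallel to a colour vector. So $w$ is an inner node of $H'$ too. Since $\varphi$ vanishes on $M$, we have $M_v\subseteq\mathbb F\beta$.

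If $M_v=\mathbb F\beta$, apply Lemma 4.3 to $H'$. It raises either $r_U$ or $r_{U-v}$, so we can improve.

Now let $M_v=0$. A coordinate at $v$ vanishes on $N$ but is not in $\Omega(D)$. So some coordinate $\psi$ that vanishes on $N$ is nonzero on its preimage. By skew-symmetry, $\psi=\Omega\gamma$ with $\gamma_v\ne0$. Since $\psi$ vanishes on $D$ and $\varphi\in\Omega(D)$, we have $\varphi(\gamma)=0$. Thus $\gamma_v$ is parallel to $\beta$.

The coordinate $\psi$ vanishes on $\gamma$ and on $\eta$, so it is neither at $v$ nor at $w$. On $U'=U\cap\ker\psi$, the kernel of $\Omega$ is $M+\mathbb F\gamma$. Hence Lemma 4.3 applies to $H|U'$.

At every evaluation with the profile of $y$, the kernel on $U'$ has this same description, with $M\subseteq D$ and $D_v=0$. At all these evaluations, therefore, $r_{U'}$ equals $r_{U'}(y)$ and $r_{U'-v}$ is smaller. Either outcome of Lemma 4.3 thus gives an improvement. This proves the claim.

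The algorithm stops when neither claim gives an improvement. It remains to construct the pattern. We first record three properties.

**(i)** *Adjacent inner nodes of $H'$ have the same $L$.* This follows from Claim 5.3.

**(ii)** *Let $vw$ be an edge of $H'$, where $w$ is a terminal of colour $j$ and $v$ is not a terminal of colour $j$. Then $L_w$ is spanned by $\eta\mapsto[\eta_v,q_j]$.*

Indeed, on $U$ the form $B_{vw}$ is a nonzero multiple of $\varphi\wedge\psi$, where $\varphi=[\cdot_v,q_j]$ and $\psi$ is a coordinate at $w$ that is nonzero on $U$. As $B_{vw}$ vanishes on $M\times M$, the two coordinates are dependent on $M$. Suppose that exactly one of them vanishes on $M$. Then for a suitable $\eta\in M$, that coordinate agrees with $B_{vw}\eta$ on $U$. So it lies in $\Omega(D)+\Lambda=\Omega(D)$, and hence in $\Lambda$. This is impossible, as it is nonzero on $U$.

**(iii)** *If $v$ is a free inner node of $H'$, then $\dim L_v\le1$, and $L_w=L_v$ for all its neighbours $w$ in $H'$.*

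Indeed, the form of the loop vanishes on $M\times M$, so $\dim M_v\le1$. If $M_v=\mathbb F\beta$ with $\beta\neq0$, then Claim 5.2 for the loop gives $[\cdot_v,\beta]\in\Omega(D)$. So $\beta$ is not parallel to a colour vector. Now apply (i) and (ii).

Call a forced inner node of $H'$ *special* if it can be split.

**Claim 5.4.** *If $v$ is an inner node of $H'$ that is not special, then $\dim L_v\le1$, and $L_w=L_v$ for all its neighbours $w$ in $H'$.*

By (iii) and Claim 5.3, we may assume that $v$ is forced and $M_v\ne0$.

Suppose first that the twin $v^\circ$ is inner in $H'$. By (iii), all neighbours of $v$ in $H'$ have $L_w=L_{v^\circ}$, of dimension at most one. Since $v$ is not special, it has an inner neighbour, or two terminal neighbours of different colours. By (i) or (ii), $L_v=L_{v^\circ}$, as required.

Suppose next that $v^\circ$ is not inner in $H'$. We show that $v$ would then be special.

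If $L_{v^\circ}\not\subseteq L_v$, then $v^\circ$ is a terminal of $H'$, of colour $i$, say. Every neighbour $w$ of $v$ in $H'$ has $L_w\subseteq L_v$, and so $L_{v^\circ}\not\subseteq L_w$. By Claim 5.3 and (ii), $w$ is a terminal of colour $i$. Thus $v$ is special.

So let $L_{v^\circ}\subseteq L_v$. To $\xi\in W$ assign the functional $\Omega(\xi,\cdot)|_M$. It vanishes on $N$. As $\Omega(M)=\Lambda$, it is zero only if $\xi\in U$. If $\xi$ is supported on $v^\circ$, the functional depends only on $v^\circ$ and its neighbours, so it belongs to $L_v$.

Moreover, $N_v\ne0$, because $0\ne M_v\subseteq D_v$. Hence the members of $L_v$ that vanish on $N$ form a proper subspace of $L_v$, of dimension at most one. It follows that $\dim L_v=2$ and that $U_{v^\circ}$ is a line, say $\mathbb Fq_i$.

Assume that $v$ has an inner neighbour $u$ in $H'$. Then $L_u=L_v$, and $u$ is forced by (iii). Its twin $u^\circ$ is adjacent to $v$. So $L_{u^\circ}\subseteq L_v$, and by (iii), $u^\circ$ is not inner in $H'$. Take two vectors outside $U$, supported on $v^\circ$ and on $u^\circ$. They give two independent members of $L_v$ that vanish on $N$, a contradiction.

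Therefore all neighbours of $v$ in $H'$ are terminals. Since $\dim L_v=2$, property (ii) shows that neighbours of different colours have different $L$. It also shows that all neighbours of colour other than $i$ have $L_w=L_{v^\circ}$. So at most two colours occur, and $v$ is special. This proves the claim.

Split all special nodes. Claim 5.4 and (ii) show that in each component of $H''$, all nodes, including the halves, have the same space $L$, of dimension at most one. So each diagonal block of $\Omega|_U$ has corank at most one, and $\dim M=odd(H'')$. By (2), the deficiency of this pattern is $\dim N$. ∎

**Corollary 5.5.** *If every forced node of $H$ has a twin, we can find a cover of $H$, or decide that there is none, in polynomial time. Without this assumption, a randomized polynomial time algorithm finds a cover with probability at least $1/2$ whenever one exists.*

*Proof.* Theorem 5.1 gives an evaluation of maximum rank. In the general case choose the evaluation at random, following Lovász [10]; the Pfaffian has degree less than $p/2$. Then apply Lemmas 4.1 and 4.2. ∎

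## 6 Proof of the min-max formula

Let $H=H(d)$, where $d(a)=c(a)$ for $a\in A$, and $d(v')=l(v)$, $d(v'')=c(v)-l(v)$ for $v\notin A$. We call the copies of $v'$ and $v''$ the forced and free copies of $v$. Let $R$ be the rank of $\Omega_y$ for indeterminate $y$.

A feasible integral multiflow of size $\sigma$ corresponds to a cover of $H$ minus some terminals. By Lemma 4.1, it gives a nonsingular principal submatrix of order $2c(V-A)+2\sigma$.

The rows of this submatrix include all rows of inner nodes, so they extend to a row basis by adding terminals. In a skew-symmetric matrix, the principal submatrix on a row basis is nonsingular. The corresponding cover only adds traffic at the terminals. Thus, whenever the problem is feasible,
$$\text{maximum size}=R/2-c(V-A). \tag{3}$$
If $l=c$ on $A$, the problem is feasible exactly when $R=\dim W=2c(V-A)+c(A)$.

Every barrier defines a pattern as follows.

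- Delete the copies of the nodes of $X_0$.
- Make the copies of the nodes of $X_i$ terminals of colour $i$.
- If $v\in Y$ has its neighbours in $X_0\cup X_i$, split its forced copies and make its free copies terminals of colour $i$.

Let $\delta$ be the deficiency of this pattern, and put $Z=V-X_0-X-Y$. We have
$$\operatorname{codim}U=c(X_0)+c(X_0-A)+c(X-A)+c(Y)-l(Y).$$
For $K\in\mathcal K$, take the copies of the nodes of $K-Y$, together with the non-isolated halves of the forced copies of $K\cap Y$. They form a union of components of $H''$, of dimension $2c(K\cap Z)+c(K\cap X)+l(K\cap Y)$. All other nodes of $H''$ have no neighbours. Consequently,
$$\frac R2\le\frac{\dim W-\delta}2=\operatorname{codim}U+\sum_{C}\left\lfloor\frac{\dim C}2\right\rfloor\le c(V-A)+val(\mathcal X,Y), \tag{4}$$
where $C$ runs over the components of $H''$. Together with (3), this proves the first sentence of Theorem 3.1.

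The last inequality of (4) is tight if $l>0$ on $Y$ and $c>0$ outside $X_0$, because each of the above unions is then connected.

Now assume that $l<c$ on $V-A$. Every forced node of $H$ has a twin, so Theorem 5.1 gives a pattern of deficiency $\dim W-R$. The next claim turns it into a barrier with equality throughout (4), and both remaining assertions follow.

**Claim 6.1.** *For every pattern there is a barrier, with $l>0$ on $Y$ and $c>0$ outside $X_0$, whose pattern has at least the same deficiency.*

*Proof.* Each node of $H$ has a *status*: deleted, terminal of some colour, inner, or split. Suppose that a change enlarges $U$ by $r$ dimensions. Then the deficiency does not decrease if the change affects at most $r$ components, or merges $r+1$ components into one. In the second case, if all $r+1$ components were odd, then so is the merged one.

We proceed in three steps, applying each to all nodes $v$ of $G$ before the next. "Neighbours" means the non-deleted neighbours of the copies of $v$.

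*Step 1: $v$ has a split copy, and the neighbours have two colours.* Make all copies of $v$ inner. This is allowed, since no neighbour is split. The neighbours and the non-deleted copies lay in at most two components, which are merged. If $r=0$, a free copy of $v$ was already inner, so there was only one component.

*Step 2: $v$ has a split copy, and the neighbours have at most one colour $i$.* The neighbours lie in a single component. Define the *gain* of a copy as the number of isolated terminals it produces, minus its contribution to $\operatorname{codim}U$. The gains are as follows.

| | split | inner | colour $i$ | other colour | deleted |
|---|---|---|---|---|---|
| there are neighbours | 1 | 0 | 0 | −1 | −2 |
| there are none | 2 | 0 | 0 | 0 | −2 |

Changing the status of a copy changes the deficiency by the change in gain, plus at most one in either direction for the parity of the neighbours' component. So we may split every forced copy. We may also give colour $i$ to every free copy; if that copy was inner, the parity does not change. Put $v$ into $Y$.

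*Step 3: $v$ has no split copy.* Suppose that two non-deleted copies have different statuses. By Step 1, no neighbour is split. If no copy is inner, make two copies of different colours inner. Here $r=2$, and only their two components are affected. Then make the other copies inner one at a time. Each time $r\ge1$, and either two components are merged or at most one is affected.

If all non-deleted copies have the same status, give that status to the deleted copies one at a time. Each time $r\ge1$, and at most one component is affected. Neither operation changes the set of colours adjacent to a split node.

Now all copies of a node outside $Y$ have the same status. Let $X_0$ consist of the nodes with no surviving copy, and let $X_i$ consist of the nodes outside $Y$ whose copies have colour $i$. This is the required barrier. ∎

## 7 A strongly polynomial time algorithm

In this section $l\le c$ are arbitrary. We first arrange that all traffic is prescribed exactly. Extend $\hat G$ by a new terminal $a_0$, with a new colour. For each $a\in A$, add a looped non-terminal $u_a$ adjacent only to $a$ and $a_0$. Let $n$ be the number of nodes of the new graph. Define $d_s$ by
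$$d_s(a)=c(a),\quad d_s(v')=l(v),\quad d_s(v'')=c(v)-l(v),\quad d_s(u_a)=c(a)-l(a),\quad d_s(a_0)=s.$$

Let $\chi_P$ be the incidence vector of the node set of a route $P$. Let $\mathcal S$ be the set of nonnegative integer combinations of these vectors. A feasible integral multiflow of size $\sigma$ exists exactly when $d_s\in\mathcal S$ for $s=c(A)-2\sigma$. So we seek the least $s$ with $d_s\in\mathcal S$, which we denote by $s^*$.

Let $\Pi$ be the set of vectors $\pi\in\{0,\pm1,\pm2\}^n$ with $\pi\cdot\chi_P\ge0$ for all routes $P$. It contains the unit vectors. We need the following result; see also [8, Section 2].

**Theorem 7.1** (Iwata, Murota [9]). *Let $B=(y_{\alpha\beta}B_{\alpha\beta})$ be a square matrix partitioned into blocks with at most two rows and at most two columns. Here the $B_{\alpha\beta}$ are matrices over a field, regarded as bilinear forms, and the $y_{\alpha\beta}$ are distinct indeterminates. Then $B$ is singular if and only if there are subspaces $R_\alpha$, $C_\beta$ such that $B_{\alpha\beta}(R_\alpha,C_\beta)=0$ for all $\alpha,\beta$, and $\sum\dim R_\alpha+\sum\dim C_\beta$ exceeds the order of $B$.*

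The case of smaller blocks follows from the $2\times2$ case by padding with zeros.

**Lemma 7.2.** *If $d$ is an integer vector with $\pi\cdot d\ge0$ for all $\pi\in\Pi$, then $2d\in\mathcal S$.*

*Proof.* Consider the bipartite double cover of $H(d)$. It has two nodes $v^1,v^2$ for each node $v$, the edges $u^1v^2$ and $v^1u^2$ for each edge $uv$, and the edge $v^1v^2$ for each loop. Its Pfaffian is $\pm\det B$ for a matrix $B$ as in Theorem 7.1.

If $B$ is nonsingular, the double cover has a cover. This projects to walks with total traffic $2d$. Replace every step along a loop by a loop route, and decompose what remains into routes. This shows that $2d\in\mathcal S$.

Otherwise there are subspaces $R_v,C_v\subseteq W_v$ with $[R_u,C_v]=0$ along all edges and loops, whose total dimension exceeds $\dim W$. For each node of the unexpanded graph, keep the two subspaces of a copy that maximizes $\dim R_v+\dim C_v$. Use zero subspaces if there is no copy. Put
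$$\pi(v)=\dim W_v-\dim R_v-\dim C_v.$$
Then $\pi\cdot d<0$. The double cover of any single route has a cover, so its matrix is nonsingular. By Theorem 7.1, $\pi\cdot\chi_P\ge0$ for every route $P$. Thus $\pi\in\Pi$, a contradiction. ∎

Let $s_0$ be the least real $s$ for which $d_s$ is a nonnegative real combination of the vectors $\chi_P$. Write $d_{s_0}=\sum_Pm(P)\chi_P$ with $m\geq0$. Put $\Delta=6n^2+4$, and define
$$w(P)=\max\left\{0,\ 2\left\lfloor\frac{m(P)-\Delta}2\right\rfloor\right\},\qquad g=\sum_Pw(P)\chi_P.$$

**Lemma 7.3** (Proximity Lemma). *If a feasible integral multiflow exists, then $s_0\le s^*<s_0+2n^2+2$ and $d_{s^*}-g\in\mathcal S$.*

*Proof.* Clearly $s_0\le s^*$. Any $n+1$ incidence vectors are linearly dependent modulo 2, so they contain a nonempty subfamily with even sum. Removing such subfamilies repeatedly, we can write $d_{s^*}=d'+\rho$, where $d'\in\mathcal S$ is an even vector and $\rho$ is the traffic of at most $n$ routes. Then $|\pi\cdot\rho|\le2n^2$ for all $\pi\in\Pi$.

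Suppose that $s=s^*-2\ge s_0+2n^2$. The vector $d_s-\rho=d'-2\chi_{\{a_0\}}$ is even. If $\pi\in\Pi$ has $\pi(a_0)\le0$, then $\pi\cdot(d_s-\rho)\ge\pi\cdot d'\ge0$. If $\pi(a_0)\ge1$, then
$$\pi\cdot(d_s-\rho)\ge\pi\cdot d_{s_0}+2n^2-\pi\cdot\rho\ge0.$$
By Lemma 7.2, $d_s-\rho\in\mathcal S$. Hence $d_s\in\mathcal S$, contradicting the choice of $s^*$. This proves the first assertion.

It follows that $|\pi\cdot(d'-d_{s_0})|\le2(2n^2+2)+2n^2=\Delta$ for all $\pi\in\Pi$. Fix such a $\pi$. If some route with $w(P)>0$ has $\pi\cdot\chi_P\ge1$, then
$$\pi\cdot(d_{s_0}-g)=\sum_P\big(m(P)-w(P)\big)\,\pi\cdot\chi_P\ge\Delta,$$
and so $\pi\cdot(d'-g)\ge0$. Otherwise $\pi\cdot g=0$, and the same inequality holds.

As $d'-g$ is even, Lemma 7.2 gives $d'-g\in\mathcal S$. Adding $\rho$ completes the proof. ∎

**Theorem 7.4.** *If $l(v)<c(v)$ for all $v\in V-A$, then a deterministic strongly polynomial time algorithm finds a feasible integral multiflow of maximum size, or decides that there is none.*

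*For arbitrary $l\le c$, there is a randomized strongly polynomial time algorithm that only returns feasible integral multiflows. Whenever one exists, it returns a maximum one with probability at least $1/2$.*

*Proof.* Write the problem defining $s_0$ as a linear program, with a variable for each arc and pair of terminals, a variable for each loop, and the variable $s$. Its matrix has entries $0,\pm1$, so it is solvable in strongly polynomial time [3]. If it is infeasible, so is our problem. Otherwise flow decomposition gives $m$, with support of polynomial size, and we compute $w$ and $g$.

Consider the integers $s$ with $s_0\le s<s_0+2n^2+2$. The vector $d_s-g$ is nonnegative, and its entries are at most $(\Delta+2)|\operatorname{supp}m|+2n^2+2$. So $H(d_s-g)$ has polynomial size. Apply Corollary 5.5 to each of these graphs. Take the least $s$ for which a cover is found, and add the routes of this cover to $w$. If no cover is found, report infeasibility. By Lemma 7.3, the answer is correct provided that the run for $s^*$ succeeds.

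It remains to check the twin condition when $l<c$ on $V-A$. We have $d_{s_0}(v'')\ge1$, so some route through $v''$ has $m(P)>0$. For this route $m(P)>w(P)$. Hence the integer $(d_s-g)(v'')$ is positive, and every copy of $v'$ has a twin. The deterministic part of Corollary 5.5 therefore applies. ∎

## 8 Conclusion

The algorithm solves one $0,\pm1$ linear program and fixes all but a polynomial amount of its solution. It then solves $O(|V|^2)$ instances with small capacities. Each of these is a rank maximization problem for an alternating form. When every non-terminal has $l(v)<c(v)$, we maximize the rank by local improvements, and the same procedure proves the formula of Theorem 3.1. We have not tried to optimize the running time.

The assumption $l<c$ enters through the twins in Claim 5.4, and again in Step 1 of Claim 6.1. The example of Section 3.1 shows that exactly prescribed traffic at non-terminals creates further parity obstructions. It would be interesting to describe them all by a min-max formula.

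## References

[1] M.A. Babenko, A.V. Karzanov, *Min-cost multiflows in node-capacitated undirected networks*, Journal of Combinatorial Optimization **24** (2012) 202–228.

[2] W.H. Cunningham, J.F. Geelen, *The optimal path-matching problem*, Combinatorica **17** (1997) 315–337.

[3] A. Frank, É. Tardos, *An application of simultaneous diophantine approximation in combinatorial optimization*, Combinatorica **7** (1987) 49–65.

[4] J.F. Geelen, *An algebraic matching algorithm*, Combinatorica **20** (2000) 61–70.

[5] A.M.H. Gerards, *Matching*, in: Network Models, Handbooks in Operations Research and Management Science 7, Elsevier, 1995.

[6] H. Hirai, *L-extendable functions and a proximity scaling algorithm for minimum cost multiflow problem*, arXiv:1411.4444.

[7] H. Hirai, *A dual descent algorithm for node-capacitated multiflow problems and its applications*, arXiv:1508.07065.

[8] H. Hirai, Y. Iwamasa, *A combinatorial algorithm for computing the rank of a generic partitioned matrix with $2\times2$ submatrices*, arXiv:2004.10443.

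[9] S. Iwata, K. Murota, *A minimax theorem and a Dulmage–Mendelsohn type decomposition for a class of generic partitioned matrices*, SIAM Journal on Matrix Analysis and Applications **16** (1995) 719–734.

[10] L. Lovász, *On determinants, matchings, and random algorithms*, in: Fundamentals of Computation Theory, Akademie-Verlag, 1979, 565–574.

[11] L. Lovász, *Matroid matching and some applications*, Journal of Combinatorial Theory Ser. B **28** (1980) 208–236.

[12] W. Mader, *Über die Maximalzahl kreuzungsfreier H-Wege*, Archiv der Mathematik **31** (1978) 387–402.

[13] G. Pap, *Some new results on node-capacitated packing of A-paths*, Proceedings of ACM STOC 2007, 599–604.

[14] G. Pap, *Strongly polynomial time solvability of integral and half-integral node-capacitated multiflow problems*, EGRES Technical Report TR-2008-12.

[15] A. Schrijver, *Combinatorial Optimization*, Springer, 2003.

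[16] Y. Yamaguchi, *Shortest disjoint $\mathcal S$-paths via weighted linear matroid parity*, Proceedings of ISAAC 2016.
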